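# Exact Error Exponents for Distortion Risk Measure Optimization over Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Heidergott, Hu and Peng (2025) compute extreme-case distortion risk measures under mean–variance constraints by stochastic approximation over mixtures of $d$ Gaussians. They attribute the error remaining in their experiments to the mixture family, but do not quantify it. We determine the smallest error this family allows, with the exact constant in the exponent. The optimality gap is $\exp(-(c+o(1))\sqrt d)$ with $c\approx3.18$ for their S-shaped distortion and $c\approx3.25$ for their discontinuous one. It is $\exp(-(c+o(1))d^{2/3})$ with $c\approx1.69$ for their Wang transform.

These results follow from a general law for an analytic density $f$ with regular ends on an interval or half-line. Let $\delta(x)$ be the distance to the boundary. The best mixture with $\kappa\int\log_+(\delta^3f/\varepsilon)\,dx/\delta$ components has squared Wasserstein error $\varepsilon^{1+o(1)}$, where $\kappa=\sqrt{1+\vartheta^2}/(2\pi\vartheta^2)$ and $\vartheta\in(0,\pi/2)$ solves $\vartheta\tan\vartheta=1$. The means, variances and positive weights are unrestricted.

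## 1. Introduction

A distortion risk measure (DRM) evaluates a random outcome by reweighting its quantiles. When only the mean and variance are known, robust decisions depend on the largest value that the DRM can take. A gradient method can search for this value once the unknown distribution is described by finitely many parameters. That description then limits the accuracy of the method, however long it runs.

Jiang et al. (2025) develop multi-timescale stochastic approximation (SA) algorithms for DRM optimization. Their mean squared error bounds have two terms. One decays almost as $k^{-4/7}$ or $k^{-2/3}$ in the number $k$ of iterations, and the other is $O(N^{-2})$ in the size $N$ of an integration grid.

Their robust portfolio benchmark has a third source of error, because it searches only over standardized mixtures of $d$ Gaussians. They observe a remaining gap between the fitted and optimal distributions and ascribe it to this restriction. No choice of step sizes, grid or gradient estimator can do better than the best mixture, so the error of that mixture determines how far their results on this benchmark can be improved.

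The difficulty comes from the boundary. The extremal distribution is always bounded below, whereas a Gaussian is not. Components near the boundary must be narrow, or they spill too much mass across it. Narrow components must be numerous, or their sum oscillates. We resolve this trade-off exactly at the level of exponents, and obtain three results.

- We prove a lower bound on the number of components of any Gaussian mixture that reaches a given accuracy. It is an explicit integral of the target density.
- We construct mixtures that attain this bound, including its constant.
- For all four distortions in the benchmark, we determine the limits on both reported quantities: the DRM value and the Wasserstein distance to the optimum. For the S-shaped distortion, the optimality gap and the squared distance have different exponents.

Section 2 reduces the question to an approximation problem, and Section 3 reviews earlier work. Sections 4 and 5 state the lower and upper bounds. Section 6 combines them and treats the benchmark. All proofs are in the appendices.

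## 2. Problem Formulation & Preliminaries

Let $w:[0,1]\to[0,1]$ be nondecreasing, with $w(0)=0$ and $w(1)=1$. The DRM of a law $Q$ with survival function $\bar F_Q$ is

$$
\mathcal J(Q)=\int_0^\infty w(\bar F_Q(y))\,dy-\int_{-\infty}^0\big(1-w(\bar F_Q(y))\big)\,dy .
$$

Let $w_*$ be the least concave majorant of $w$. We assume that $w_*$ is continuous and that $V^2:=\int_0^1(w_*'-1)^2$ lies in $(0,\infty)$.

Let $P$ be the law of $w_*'$ evaluated at a uniform random point. It is supported in $[0,\infty)$, with mean $1$ and variance $V^2$. The supremum of $\mathcal J$ over laws with mean zero and variance one is $V$. The extremal law is the standardization $P^\circ$ of $P$, although the supremum need not be attained when $w$ jumps (Li, 2018; Shao and Zhang, 2024).

Write $\mathcal N(\mu,s)$ for the Gaussian law with mean $\mu$ and variance $s$, $\phi_s$ for the density of $\mathcal N(0,s)$, and $Z$ for a standard normal variable. Let $\mathcal G_d$ be the set of mixtures of at most $d$ nondegenerate Gaussians, and let $\mathcal G_d^\circ$ consist of those with mean zero and variance one. Every iterate in Section 7.1 of Jiang et al. (2025) lies in $\mathcal G_d^\circ$. We study

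$$
\Delta_d=V-\sup_{Q\in\mathcal G_d^\circ}\mathcal J(Q),
\qquad
\mathcal W_d=\inf_{Q\in\mathcal G_d^\circ}W_2^2(P^\circ,Q),
$$

where $W_2$ is the quadratic Wasserstein distance. The next proposition removes the moment constraints.

**Proposition 1.** *Put*

$$
R(Q)=\int_{\mathbb R}(w_*-w)(\bar F_Q(y))\,dy,
\qquad
e_d=\inf_{Q\in\mathcal G_d}\{W_2^2(P,Q)+2R(Q)\}.
$$

*If $e_d<V^2$, then $V\Delta_d\le e_d\le2V\Delta_d$. If $w$ is concave, then $R=0$ and $\Delta_d=V\mathcal W_d/2$.*

Applying this to $w_*$ shows that, for every $w$ and large $d$, the quantity $\mathcal W_d$ is within constant factors of $\inf_{Q\in\mathcal G_d}W_2^2(P,Q)$.

## 3. Related Literature

**Optimization of DRMs.** Li (2018) and Shao and Zhang (2024) solve the moment problem over all distributions. Jiang et al. (2025) use the solution as ground truth for their algorithms. Cao, Hu and Hu (2026) subsequently remove the integration grid for piecewise polynomial distortions. The convergence guarantees in these two algorithmic papers are relative to the best member of a given parametric family, so they do not bound $\Delta_d$.

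**Approximation by Gaussians.** Moment matching (Ghosal and van der Vaart, 2001) and approximate deconvolution (Kruijer, Rousseau and van der Vaart, 2010) are standard ways to construct finite mixtures. We use versions of both. Ma, Wu and Yang (2024) determine the necessary number of components up to constant factors when the target is a Gaussian location mixture and all components share its variance. Root-exponential errors caused by an isolated singularity go back to Newman (1964) in rational approximation.

Counting sign changes along the heat flow is due to Sturm; see Angenent (1988). Kalai, Moitra and Valiant (2010) apply this principle to Gaussian mixtures. The closest work in method is the preprint *Sharp Gaussian Approximation on the Line* (2026), of which we have seen only excerpts. It uses heat flow and sign counting to prove lower bounds for signed Gaussian sums, for targets such as a corner, by comparison with centered sums. We do not claim that combination of tools as new.

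Our problem concerns probability mixtures, in which mass spilled across a boundary cannot be cancelled. This constraint enters both bounds and determines the constant. To our knowledge, the resulting exponents have not been obtained before, even for the uniform or lognormal distribution.

## 4. The Lower Bound: Counting Components by Heat Flow

In this section and the next, $P$ is any probability law satisfying the following two assumptions.

**Assumption 1.** *The law $P$ consists of a positive real-analytic density $f$ on an interval $(a,b)$, where $-\infty<a<b\le\infty$, and finitely many atoms outside $(a,b)$.*

Define

$$
\delta(x)=\min\{x-a,b-x\},\qquad \psi(x)=-\log\big(\delta(x)^3f(x)\big).
$$

**Assumption 2.** *There are $c,C>0$ such that, for all $x$ sufficiently near either end of $(a,b)$:*

*(a) $d\log f/d\log\delta\ge-1+c$ if the end is finite, and $d\log f/d\log\delta\le-3-c$ if it is infinite;*

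*(b) $\log f$ extends holomorphically to the disc with center $x$ and radius $0.9\,\delta(x)$, and $|(\log f)'|\le C\sqrt{\psi(x)}/\delta(x)$ on that disc.*

Part (a) slightly strengthens integrability and finite variance. Part (b) permits both power-law and lognormal behavior. Both parts hold if $b<\infty$ and $f$ is positive and analytic on $[a,b]$.

To cover nonconcave distortions, we use the cost

$$
\mathcal E_\omega(Q)=W_2^2(P,Q)+\omega\int(y-b)_+\,Q(dy),\qquad \omega\in\{0,1\}.
$$

The choice $\omega=1$ is allowed only if $b<\infty$ and $P(b,\infty)=0$. Terms multiplied by $\omega$ are omitted when $\omega=0$.

The answer involves the rate function

$$
I(t)=\int_0^t\arg\big(1+\sqrt{1+4iv}\big)\,dv,\qquad t\ge0,
$$

which is increasing and convex. For a target accuracy $e^{-L}$, set

$$
\ell(x)=L-\psi(x),\qquad
n(x)=\ell(x)+\omega\log\frac{b-a}{b-x},\qquad
\Psi(\ell,n)=\frac n\pi\,I^{-1}\Big(\frac{\ell}{4n}\Big),
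$$

and define

$$
\mathcal C_\omega(L)=\int_{\{\ell>0\}}\Psi(\ell(x),n(x))\,\frac{dx}{\delta(x)}. \tag{1}
$$

For $\omega=0$, Appendix A shows that this reduces to

$$
\mathcal C_0(L)=\kappa\int_a^b\big(L+\log(\delta^3f)\big)_+\frac{dx}{\delta},
\qquad
\kappa=\frac{\sqrt{1+\vartheta^2}}{2\pi\vartheta^2}\approx0.28365, \tag{2}
$$

where $\vartheta\approx0.86033$ is the root of $\vartheta\tan\vartheta=1$ in $(0,\pi/2)$.

**Theorem 2.** *Let Assumptions 1–2 hold and let $\eta\in(0,1)$. For all sufficiently large $L$, every finite Gaussian mixture $Q$ with $\mathcal E_\omega(Q)\le e^{-L}$ has at least $\mathcal C_\omega((1-\eta)L)$ components.*

Here is an informal reading of (1). Components at distance $\delta$ from the boundary, with standard deviation $\delta/\lambda$, spill a fraction of about $e^{-\lambda^2/2}$ of their mass. The cost permits a fraction $e^{-n}$. Placing $\tau/2\pi$ such components per unit of $\log\delta$ leaves a relative oscillation of about $e^{-\lambda^2I(\tau/\lambda^2)}$. The cost permits an oscillation $e^{-\ell/2}$. Equality in both constraints gives $\tau/2\pi=\Psi(\ell,n)$.

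The proof shows that no other arrangement does better. It treats each component as a point source for the heat equation and compares the mixture with a slightly oscillating version of the target. Each oscillation is then shown to require its own source.

## 5. The Upper Bound: Sweeping and Quadrature

**Theorem 3.** *Let Assumptions 1–2 hold and let $\eta\in(0,1)$. For all sufficiently large $L$, there is a Gaussian mixture $Q$ with at most $\mathcal C_\omega((1+\eta)L)$ components and $\mathcal E_\omega(Q)\le e^{-(1-\eta)L}$.*

The construction first writes $f$ as a continuous superposition of Gaussians that are as wide as the boundary permits. Its mixing measure is positive up to a negligible error. Stopped Brownian motion then sweeps this measure onto parabolas, along which the standard deviation is proportional to the distance from the boundary. Finally, Gauss quadrature on each parabola gives finitely many components with positive weights.

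## 6. Exact Exponents and Robust Portfolio Selection

For large $L$, the function $\mathcal C_\omega$ is continuous and increases strictly to infinity. Theorems 2 and 3 therefore give the following result.

**Corollary 4.** *Let Assumptions 1–2 hold, and define $L_d$ by $\mathcal C_\omega(L_d)=d$. Then*

$$
\inf_{Q\in\mathcal G_d}\mathcal E_\omega(Q)=\exp\big(-(1+o(1))L_d\big).
$$

By Proposition 1, the case $\omega=0$ determines the exponent of $\mathcal W_d$ whenever the extremal law satisfies the assumptions. If $w$ is concave, it also determines that of $\Delta_d$.

The four distortions in the benchmark of Jiang et al. (2025) can be written as follows, where $\Phi$ is the standard normal distribution function:

$$
\begin{aligned}
w_1(z)&=\frac12+\frac{\tanh(5z-5/2)}{2\tanh(5/2)},\\
w_2(z)&=\Phi(\Phi^{-1}(z)+\sigma),\qquad \sigma=0.85,\\
w_3(z)&=\min\{z/0.3,\,1\},\\
w_4(z)&=\tfrac45w_1(z)+\tfrac1{15}\big(\mathbf 1\{z>0.3\}+\mathbf 1\{z>0.5\}+\mathbf 1\{z>0.7\}\big).
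\end{aligned}
$$

Put $\kappa_1=\int_0^{1/3}\Psi(1-3v,1-2v)\,dv\approx0.0517$.

**Theorem 5.** *For the conditional value-at-risk distortion $w_3$, we have $\Delta_d=\mathcal W_d=0$ when $d\ge2$. For the other distortions, the following asymptotic equivalents hold as $d\to\infty$.*

| Distortion | $-\log\mathcal W_d$ | $-\log\Delta_d$ |
|---|---|---|
| S-shaped, $w_1$ | $\sqrt{3d/\kappa}\approx3.25\sqrt d$ | $\sqrt{d/(\kappa/6+\kappa_1)}\approx3.18\sqrt d$ |
| Wang, $w_2$ | $\big(3d/(4\sqrt2\,\kappa\sigma)\big)^{2/3}\approx1.69\,d^{2/3}$ | the same |
| Discontinuous, $w_4$ | $\sqrt{3d/\kappa}\approx3.25\sqrt d$ | the same |

To make the parametrization error as small as $k^{-2/3}$, the number of components must therefore be of order $(\log k)^2$ for $w_1$ and $w_4$, and of order $(\log k)^{3/2}$ for $w_2$. These orders also suffice.

The two exponents for $w_1$ differ because $\kappa_1>\kappa/6$. This DRM charges linearly for mass spilled above the support, whereas $W_2^2$ charges quadratically.

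**Remark 6.** Jiang et al. also confine the raw means and log standard deviations to $[-2.5,2.5]$. Our lower bounds remain valid under this restriction, but the box must grow if the error is to vanish. Indeed, inside the box every standardized component has variance at least $s_0=e^{-5}/(e^5+25)$. Since $P^\circ$ is supported in $[-1/V,\infty)$, Jensen's inequality gives

$$
W_2^2(P^\circ,Q)\ge\mathbb E\big(-1/V-\sqrt{s_0}\,Z\big)_+^2>0
$$

for every $d$.

## 7. Conclusions

We have determined the exact exponent of the error that a Gaussian-mixture parametrization imposes on extreme-case DRM optimization. The lower bound applies to every algorithm using this parametrization, and it is attained by mixtures with positive weights. The results are asymptotic in $d$, so they do not give a numerical bound at the value $d=10$ used in the experiments. We also do not show that SA finds the best mixture, since that problem is nonconvex.

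## Appendix A. The Rate Function

Let $z=z_1+iz_2=(1+\sqrt{1+4it})/2$. Then $z^2-z=it$, which gives

$$
z_1^2-z_2^2=z_1\ge1,\qquad t=z_2(2z_1-1),\qquad |z-1|\le\sqrt t .
$$

The point $z$ is critical for $y\mapsto(y-1)^2/2-it\log y$. The real part of the critical value therefore has $t$-derivative $\arg z$, and

$$
I(t)=t\arg z+\tfrac12\operatorname{Re}(z-1)^2=t\arg z-\tfrac12(z_1-1).
$$

With $\theta=2\arg z$ we have $2z_2=\tan\theta$ and $2z_1-1=\sec\theta$. Hence

$$
t=\tfrac12\tan\theta\sec\theta,\qquad 4I(t)=1+(\theta\tan\theta-1)\sec\theta .
$$

Thus $I'=\theta/2$ increases strictly from $0$ to $\pi/4$, and $I=1/4$ exactly when $\theta=\vartheta$. This proves (2). Since $I^{-1}$ is strictly concave and vanishes at zero, $\Psi$ is strictly increasing in each argument. It is also homogeneous of degree one.

**Lemma 7.** *For $\lambda>0$, $t\ge0$ and $\tau=\lambda^2t$,*

$$
\text{(a)}\quad \big|\mathbb E[(1+Z/\lambda)^{i\tau};\,Z>-\lambda]\big|\le(1+\sqrt t)\,e^{-\lambda^2I(t)},
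$$

$$
\text{(b)}\quad \big|\mathbb E(1+iZ/\lambda)^{i\tau}\big|\le4(1+\sqrt\tau)\,e^{\lambda^2I(t)}.
$$

*Proof.* (a) The expectation equals

$$
\frac{\lambda}{\sqrt{2\pi}}\int_0^\infty\exp\big(\lambda^2[it\log y-(y-1)^2/2]\big)\,dy .
$$

Since $\arg z<\pi/4$, we may rotate the contour to $y=zv$, $v>0$. There the real part of the bracket is exactly $-I(t)-z_1(v-1)^2/2$. Integration gives the bound $|z|e^{-\lambda^2I(t)}$.

(b) The expectation equals

$$
\frac{\lambda}{i\sqrt{2\pi}}\int_{\operatorname{Re}y=1}\exp\big(\lambda^2[it\log y+(y-1)^2/2]\big)\,dy .
$$

Shift the contour to $y=z_1+iv$. The real part of the bracket becomes

$$
\tfrac12(z_1-1)^2-\tfrac12v^2-t\arctan(v/z_1).
$$

Its critical points solve $v(z_1^2+v^2)=-tz_1$. The only solution is $v=-z_2$, where the function attains its maximum $I(t)$. For $|v|\ge4\sqrt t$, the function is at most $-v^2/4$. Integrating separately over $|v|<4\sqrt t$ and its complement proves (b). ∎

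## Appendix B. Proofs of Theorems

We fix $\eta\in(0,1/100)$ and a large number $T$, and then let $L\to\infty$. Unless stated otherwise, constants and $o(\cdot)$ terms may depend on $P$, $\eta$ and $T$. They are uniform in the position and in the mixture. It suffices to prove Theorems 2 and 3 with an absolute multiple of $\eta$ in place of $\eta$. We write $\mathcal C=\mathcal C_\omega$, and $\|\cdot\|$ denotes the total variation norm.

### B.1 Auxiliary Results

Near an end, put $u=|\log\delta|$. Assumption 2 gives $d\psi/du\ge2+c$ at a finite end and $d\psi/du\ge c$ at an infinite end. In both cases $d\psi/du\le C\sqrt\psi$. The following facts therefore hold for large $L$.

- **(F1)** The set $A=\{\ell\ge0\}$ is a compact interval $[a_L,b_L]$ with $\int_Adx/\delta=O(L)$. On $A$ we have $\ell\le n\le L+O(1)$.
- **(F2)** On an interval that meets $A$ and has $\int dx/\delta=O(1)$, each of $\ell$, $n$ and $\log f$ varies by $O(\sqrt L)$.
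- **(F3)** We have $\mathcal C(L)=O(L^2)$, $\mathcal C(L)/L\to\infty$, and $\mathcal C((1+\eta)L)\ge(1+\eta/2)\,\mathcal C(L)$.

For (F3), use $\kappa\ell\le\Psi\le\kappa n$, the bound $n\le2L$, and the monotonicity and homogeneity of $\Psi$.

We also need a smooth substitute $r$ for $\delta$. Round the corners of $\min\{\delta(x),r_0\}+(x-x^+)_+$, where $r_0$ is small, $x^+$ is large, and the second term is omitted if $b<\infty$. This gives a smooth function with

$$
c\delta\le r\le\delta,\qquad |r'|\le1,\qquad r|r''|\le C,\qquad r/\delta\to1\text{ at both ends}.
$$

For every $x\in(a,b)$, the function $\log f$ is then holomorphic on the disc of radius $0.9r(x)$ about $x$. Its derivative there is at most $C\sqrt{1+|\psi(x)|}/r(x)$ in modulus.

Define

$$
\mathcal H=-\partial_s-\tfrac12\partial_x^2,\qquad
\rho=\frac{r(x)^2}{2s},\qquad
U(x,s)=\int_{|y|\le0.8r(x)}f(x+iy)\,\phi_s(y)\,dy .
$$

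The function $U$ is real and smooth on $s\ge0$, with $U(x,0)=f(x)$. It nearly solves the backward heat equation.

**Lemma 8.** *For every $K$ there are $C$ and $\rho_0$ such that, if $\rho\ge\rho_0$ and $|\psi(x)|\le K\rho$, then*

$$
C^{-1}f\le U\le Cf,\qquad |U_x|\le Cf\sqrt\rho/r,\qquad |\mathcal HU|\le fr^{-2}e^{-0.6\rho}.
$$

*Proof.* Put $g=\log f$. On the disc of radius $0.8r$, we have $|g'|\le C/\sqrt s$ and, by Cauchy's estimate, $|g''|\le C/(r\sqrt s)$. For $y=\sqrt s\,Z$ in the range of integration, it follows that $|g(x+iy)-g(x)|\le C|Z|$ and

$$
g(x+iy)-g(x)=ikZ+O(Z^2\rho^{-1/2}),
$$

where $k=\sqrt s\,g'(x)$ is real and bounded. Hence $U/f=e^{-k^2/2}+O(\rho^{-1/2})$. The same bounds give $\int|f'(x+iy)|\phi_s(y)\,dy\le Cf/\sqrt s$.

Next, $\partial_s\phi_s=\phi_s''/2$ and $\partial_x^2f(x+iy)=-\partial_y^2f(x+iy)$. Two integrations by parts therefore leave only terms at $y=\pm0.8r$ in $\mathcal HU$, including those from differentiating the limits. Each is at most $Cfr^{-2}\rho^2e^{C\sqrt\rho-0.64\rho}$. The endpoint terms in $U_x$ obey the same bound with $r^{-1}$ in place of $r^{-2}$. ∎

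For a finite positive combination $Q=\sum_j\beta_j\mathcal N(\mu_j,s_j)$, define

$$
q(x,s)=\sum_{j:\,s_j>s}\beta_j\,\phi_{s_j-s}(x-\mu_j).
$$

We call the points $(\mu_j,s_j)$ *poles*. Away from them, $q$ is smooth and $\mathcal Hq=0$. The function $q(\cdot,0)$ is the density of $Q$, and $q(\cdot,-h)$ is the density of $Q*\mathcal N(0,h)$.

**Lemma 9.** *Let $s,h>0$. Suppose that for every $j$, either $|s-s_j|\ge h$ or $|x-\mu_j|^2\ge2h$. Then, for every $x_*$,*

$$
q(x,s)\le\sqrt{2(1+s/h)}\;e^{(x-x_*)^2/(2s)}\,q(x_*,-h).
$$

*For $s=0$, the same hypothesis gives $q(x,0)\le\sqrt2\,q(x,-h)$.*

*Proof.* Let $v=s_j-s>0$. Then $\phi_v(x-\mu_j)\le\sqrt2\,\phi_{v+h}(x-\mu_j)$. If $v\ge h$, this follows by comparing prefactors. Otherwise it holds because $\phi_v(y)$ increases in $v$ on $(0,y^2]$. Now use

$$
\frac{(x_*-\mu_j)^2}{s+v+h}\le\frac{(x-x_*)^2}{s}+\frac{(x-\mu_j)^2}{v+h}
$$

and sum over $j$. ∎

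The next lemma is a version of Sturm's principle. For $0<x_1<x_2\le\lambda$, let

$$
\mathcal D=\{(x,s):x_1\le x\le x_2,\ 0\le s\le x^2/\lambda^2\}.
$$

Let $\Gamma$ consist of its two vertical sides and its parabolic top.

**Lemma 10.** *Let $H$ be smooth on $\mathcal D$, with $|\mathcal HH|\le\varepsilon_0$. Suppose that $\Gamma$ contains no pole and that $D=H-q$ is positive on $\Gamma$. Suppose also that there are points $x_1<y_0<\dots<y_{2k}<x_2$ with $(-1)^iD(y_i,0)>\varepsilon_0$. Then the interior of $\mathcal D$ contains at least $k$ poles.*

*Proof.* Start a Brownian motion $X_s$ at $y_{2i}$. Its graph almost surely avoids the poles. Stop it at the first time $\varsigma$ at which the graph meets $\Gamma$ or $\{D=0\}$. Then $\varsigma\le1$, and $0\le D\le\max H$ up to that time. Itô's formula and optional stopping give

$$
\mathbb E\,D(X_\varsigma,\varsigma)\ge D(y_{2i},0)-\varepsilon_0>0 .
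$$

Some path therefore reaches $\Gamma$ while staying in $\{D>0\}$ and avoiding the poles. Continue it along $\Gamma$ to the corner $(x_2,x_2^2/\lambda^2)$. The result is the graph of a continuous function $\gamma_i(s)$.

Sort the values $\gamma_0(s),\dots,\gamma_k(s)$ at each $s$. This preserves continuity, the initial points and the union of the graphs. The $k$ regions $\{\gamma_{i-1}(s)<x<\gamma_i(s)\}$ are then disjoint.

Suppose that the $i$th region contains no pole. Then $D$ is smooth and bounded on its closure. A Brownian motion started at $y_{2i-1}$ leaves the region through one of the two graphs, where $D>0$. Optional stopping gives $D(y_{2i-1},0)\ge-\varepsilon_0$, a contradiction. ∎

For a measure $\Sigma$ on $(0,\infty)$, write $K_\lambda\Sigma=\int\mathcal N(\mu,\mu^2/\lambda^2)\,\Sigma(d\mu)$.

**Lemma 11.** *Let $\Sigma$ be a finite positive measure on $[\mu_0,e^{T_0}\mu_0]$, and let $\lambda\ge1$ and $\tau>0$. There is a positive measure $\Sigma'$ on the same interval, with the same mass and at most $\tau(T_0+4)/(2\pi)+1$ atoms, such that*

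$$
\|K_\lambda\Sigma-K_\lambda\Sigma'\|\le C\|\Sigma\|\big(e^{-\lambda^2I(\tau/\lambda^2)}+e^{-\lambda^2/3}\big).
$$

*Here $C$ depends only on $T_0$ and on positive lower and upper bounds for $\tau/\lambda^2$.*

*Proof.* Use the coordinate $u=\log\mu$, translated so that the interval is $[-T_0/2,T_0/2]$. Put $\Pi=T_0+4$, $\tau_j=2\pi j/\Pi$ and $J=\lfloor\tau\Pi/(2\pi)\rfloor$. With $v=\tan(\pi u/\Pi)$,

$$
e^{i\tau_ju}=\frac{(1+iv)^{J+j}(1-iv)^{J-j}}{(1+v^2)^J},\qquad |j|\le J .
$$

Gauss quadrature replaces a positive measure on a compact interval by at most $J+1$ positive atoms in that interval, preserving moments through order $2J+1$. Apply it in the variable $v$ to $(1+v^2)^{-J}\Sigma$, and multiply the result by $(1+v^2)^J$. This gives a measure $\Sigma'$ whose Fourier transform agrees with that of $\Sigma$ at $\tau_j$ for all $|j|\le J$.

On the positive axis, in logarithmic coordinates, $K_\lambda(\Sigma-\Sigma')$ has density $g=(\Sigma-\Sigma')*k$. Here $k$ is the density of $\log(1+Z/\lambda)$ on the event $Z>-\lambda$. Both the variation on the negative axis and $\int_{|u|>\Pi/2}|g|$ are at most

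$$
2\|\Sigma\|\,\mathbb P\big(|Z|>(1-e^{-2})\lambda\big)\le4\|\Sigma\|e^{-\lambda^2/3}.
$$

It remains to bound the $L^1$ norm, over one period, of the $\Pi$-periodization of $g$. By Lemma 7(a), this is at most

$$
\sum_{|j|>J}|\hat g(\tau_j)|\le4\|\Sigma\|\sum_{j>J}\big(1+\sqrt{\tau_j}/\lambda\big)e^{-\lambda^2I(\tau_j/\lambda^2)}.
$$

Convexity gives $\lambda^2I(\tau_j/\lambda^2)\ge\lambda^2I(\tau/\lambda^2)+I'(\tau/\lambda^2)(\tau_j-\tau)$, and summing proves the claim. ∎

### B.2 Proof of Proposition 1

We have $\mathcal J(Q)=\int_0^1F_Q^{-1}F_P^{-1}-R(Q)$. Let $Q$ have mean $\mu$, standard deviation $v$ and standardization $Q^\circ$, and suppose that $R(Q)<\infty$. Expanding the square in the quantile formula for $W_2$ gives

$$
W_2^2(P,Q)+2R(Q)=(\mu-1)^2+\big(v-\mathcal J(Q^\circ)\big)^2+V^2-\mathcal J(Q^\circ)^2 .
$$

The infimum over $\mu$ and $v>0$ is $V^2-(\mathcal J(Q^\circ)_+)^2$. Thus $e_d<V^2$ implies $\Delta_d<V$ and $e_d=\Delta_d(2V-\Delta_d)$. If $R=0$, then $\mathcal J(Q^\circ)=V\big(1-W_2^2(P^\circ,Q^\circ)/2\big)$, which gives the last assertion. ∎

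### B.3 Proof of Theorem 2

Let $Q$ have $d$ components and satisfy $\mathcal E_\omega(Q)\le e^{-L}$. By (F3), we may assume $d\le L^3$. Take $T=20/\eta$ and $\eta'=\eta/10$.

Outside a sufficiently large fixed compact subinterval of $(a,b)$, tile each end by windows $\{\delta_0\le\delta\le e^T\delta_0\}$. Consider one window, and let $\ell_0,n_0,f_0$ be the values of $\ell,n,f$ at its endpoint where $\delta=\delta_0$. Assume that $\ell_0\ge8\eta L$. We show that its interior contains the means of at least

$$
(T-5)\,\Psi(\ell_0-\eta L,\,n_0-\eta L) \tag{3}
$$

components.

**Rescaling.** Put the origin at the endpoint of $(a,b)$ from which $\delta$ is measured, and orient the axis inward. Divide lengths by $\delta_0$, and divide both measures by $\delta_0f_0$. The window becomes $[1,e^T]$.

By (F1)–(F2), the total mass is now at most $e^{O(L)}$, and $f=e^{o(L)}$ on $[1/2,e^T+1]$. There is a coupling of $P$ and $Q$ with quadratic cost at most $e^{-\ell_0}$. By the choice of the compact subinterval, $r(x)\ge0.99x$ on the window, and $P$ has no mass in $[-5\eta',-\eta']$. Consequently,

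$$
Q[x-\tfrac14,x+\tfrac14]\le e^{o(L)}\quad(1\le x\le e^T),
\qquad
Q[-4\eta',-2\eta']\le Ce^{-n_0}. \tag{4}
$$

Chebyshev's inequality for the coupling gives the first bound, and the second with $\ell_0$ in place of $n_0$. These two numbers differ by $O(1)$ unless $\omega=1$ and the window is at $b$. In that case, Markov's inequality for the second term of $\mathcal E_1$ gives the bound $C\delta_0e^{-\ell_0}=O(e^{-n_0})$.

**Bounding the mixture on $\Gamma$.** Put $\lambda_0^2=2(n_0-\eta L)$ and $h=L^{-10}$. Choose

$$
x_1\in[1,2],\qquad x_2\in[e^T-1,e^T],\qquad \lambda\in[\lambda_0,\lambda_0+1]
$$

so that the hypothesis of Lemma 9 holds at every point of $\Gamma$. This is possible because each of the at most $L^3$ poles excludes a set of length $O(L^{-4})$ from each choice.

By (4) and the bound on the total mass,

$$
q(x,-h)\le e^{o(L)}\quad(1\le x\le e^T),\qquad q(-3\eta',-h)\le e^{-n_0+o(L)}.
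$$

Lemma 9 with $x_*=x$ gives $q\le e^{o(L)}$ on the vertical sides. With $x_*=-3\eta'$, it gives on the parabolic top

$$
q\le\exp\big((1+3\eta')^2\lambda^2/2-n_0+o(L)\big)\le e^{-0.3\eta L+o(L)}. \tag{5}
$$

The last step uses $(1+3\eta')^2\le1+0.7\eta$ and $n_0\le L+O(1)$.

**The comparison function.** Put

$$
\tau=2\pi\Psi(\ell_0-\eta L,n_0-\eta L),\qquad \varepsilon=e^{-\ell_0/2+\eta L/4}.
$$

Then $\tau\asymp L$ and $\lambda_0^2I(\tau/\lambda_0^2)=(\ell_0-\eta L)/2$. The functions

$$
\Xi(x,s)=\operatorname{Re}\mathbb E(x+i\sqrt s\,Z)^{i\tau},
$$

$$
H_j(x,s)=\exp\Big((-1)^j\frac{\lambda^2}{x_j}(x-x_j)+\frac{\lambda^2}{2}-\frac{\lambda^4s}{2x_j^2}\Big),\qquad j=1,2,
$$

are annihilated by $\mathcal H$. Also, $H_j\ge1$ on the side $x=x_j$. Define

$$
H=U+\varepsilon\,\Xi+e^{\eta L/8}(H_1+H_2).
$$

On $\mathcal D$ we have $\rho\ge0.98(\ell_0-\eta L)\ge0.85\,\ell_0$. Lemma 8 gives $U=e^{o(L)}$ and $|\mathcal HH|\le\varepsilon_0:=e^{-\ell_0/2}$.

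Convexity of $I$ makes $v\mapsto v^2I(\tau/v^2)$ decreasing. Since $x/\sqrt s\ge\lambda_0$ on $\mathcal D$, Lemma 7(b) gives $\varepsilon|\Xi|\le e^{-\eta L/4+o(L)}$. Thus $H\ge e^{-o(L)}$ on the top and $H\ge e^{\eta L/8}$ on the sides. By (5) and the bound on the sides, $H-q>0$ on $\Gamma$.

**Alternation at $s=0$.** On $[4,e^T/16]$ we have $H_j(x,0)\le e^{-3\lambda^2/8}\le e^{-\ell_0/2}$. Hence

$$
H(x,0)=f(x)+\varepsilon\big(\cos(\tau\log x)+o(1)\big).
$$

Let $g$ be a tent function of slope one and half-width $1/\tau$, centered at an extremum of the cosine and supported in this interval. The Cauchy–Schwarz inequality for the coupling and (4) give

$$
\Big|\int g\,d(P-Q)\Big|\le e^{-\ell_0/2}\big((P+Q)(\operatorname{supp}g)\big)^{1/2}=o\Big(\varepsilon\int g\,dx\Big).
$$

The cosine has constant sign and modulus at least $0.9$ on the support of $g$. That support therefore contains a point where $(H-q)(\cdot,0)$ has the same sign and modulus at least $\varepsilon/2>\varepsilon_0$.

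The supports for different extrema are disjoint. Since $\log64<5$, Lemma 10 applies with $k\ge\tau(T-5)/(2\pi)$. This proves (3).

**Summing over windows.** By (F2), every window meeting $\{\ell>9\eta L\}$ has $\ell_0\ge8\eta L$. The omitted compact interval contributes $O(L)$ to (1). Summing (3) and using (F2)–(F3), we obtain

$$
d\ge(1-\eta/4)\big(\mathcal C((1-9\eta)L)-O(L)\big)\ge\mathcal C((1-10\eta)L).\qquad\blacksquare
$$

### B.4 Proof of Theorem 3

We may use point masses as components, since narrow Gaussians approximate them at arbitrarily small cost. Each atom of $P$ can be given its own component. Convexity of $W_2^2$ then reduces the problem to the normalized continuous part, and normalization changes $\psi$ only by a constant. We therefore assume that $P$ has no atoms.

Write $X\preceq Y$ if $X\le e^{C_0\eta L}Y$ for large $L$, where $C_0$ is an absolute constant.

**An almost positive representation.** Define

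$$
m(x)=\Big[\Big(L+\log(r^3f)+\omega\log\frac{b-a}{b-x}\Big)^2+\eta^2L^2\Big]^{1/2}.
$$

On $A$ we have $n-O(1)\le m\le n+\eta L+O(1)$. On all of $(a,b)$, the term multiplied by $\omega$ lies between $0$ and $\psi/2+O(1)$. Assumption 2 and Cauchy's estimate therefore give

$$
m\asymp L+|\psi|,\qquad r|m'|+r^2|m''|\le C\sqrt m .
$$

We use two smooth cutoffs. Let $\chi$ take values in $[0,1]$, vanish on $(-\infty,1/4]$, and equal one on $[1/3,\infty)$. Let $\zeta$ increase from $\zeta(-\infty)=0$ to $\zeta=1$ on $[0,\infty)$, in such a way that $e^{-v}\zeta'(v)$ is nonincreasing and is constant for $v\le-1$. Then

$$
\zeta''\le\zeta',\qquad \zeta+\zeta'+|\zeta''|\le C\min\{1,e^v\}.
$$

Set

$$
\Lambda=(1-\eta)(\rho-m),\qquad
\widetilde U=U\,\zeta(\Lambda)\,\chi(\rho/m),\qquad
\nu=\mathcal H\widetilde U .
$$

Lemma 8 applies on the support of $\widetilde U$. Split $\nu=\nu_++\nu_0$, where

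$$
\nu_+=\chi U\Big[\zeta'(\Lambda)\Big(-\Lambda_s-\tfrac12\Lambda_{xx}-\Lambda_xU_x/U\Big)-\tfrac12\zeta''(\Lambda)\Lambda_x^2\Big].
$$

This function is supported in $m/4\le\rho\le m$. There, since $|r'|\le1$,

$$
-r^2\Lambda_s=2(1-\eta)\rho^2,\qquad
\tfrac12r^2\Lambda_x^2\le2(1-\eta)^2\rho^2+O(m^{3/2}),
$$

and $r^2(|\Lambda_{xx}|+|\Lambda_xU_x/U|)=O(m^{3/2})$. For large $L$, it follows that

$$
0\le\eta\,\chi U\zeta'(\Lambda)\rho^2r^{-2}\le\nu_+\le Cfe^{\Lambda}\rho^2r^{-2}.
$$

The remainder $\nu_0$ consists of $\zeta\chi\mathcal HU$ and terms containing a derivative of $\chi$. Thus, on $\rho\ge m/4$,

$$
|\nu_0|\le Cf\rho^2r^{-2}\min\{1,e^\Lambda\}\big(e^{-0.6\rho}+\mathbf 1\{\rho\le m/3\}\big).
$$

Integrating with $|ds|=r^2\,d\rho/(2\rho^2)$ gives

$$
\int\nu_+\,ds\asymp f,\qquad
\int|\nu_0|\,ds\le Cfe^{-0.6m},\qquad
\int(\nu_++|\nu_0|)\,e^{-(1-\eta)^2\rho}\,ds\le Cfe^{-(1-\eta)^2m}. \tag{6}
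$$

Now integrate $\nu$ against $e^{i\xi x-\xi^2s/2}$ and integrate by parts. The lateral boundary terms are $O(f(r+|\xi|r^2))$, which vanishes at both ends by Assumption 2(a). The only remaining term is $\int f(x)e^{i\xi x}dx$. Hence

$$
P=\int_a^b\!\!\int_0^\infty\mathcal N(x,s)\,\nu(x,s)\,ds\,dx . \tag{7}
$$

For an interval $B$, let $P_B$ be the part of (7) with $x\in B$. It is a signed measure whose total mass $M_B\asymp P(B)$ is positive.

**Discretization in blocks.** Choose a fixed central block outside which $r\ge(1-\eta)\delta$ and $\delta\le(b-a)/8$. Divide the rest of $A$ into end blocks $\{\delta_0\le\delta\le\delta_1\}$. Take $\delta_1/\delta_0=e^T$, except for at most one shorter block on each side. There are $O(L)$ blocks.

Choose a point $x_B$ in each block, and use the subscript $B$ for values at that point. With $p_B=\delta_Bf_B$, we have

$$
p_B\,\delta_B^2\,e^{-\ell_B}=e^{-L}. \tag{8}
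$$

For an end block, put the origin at the endpoint from which $\delta$ is measured, and orient the axis inward. Set

$$
\lambda^2=2(n_B+4\eta L),\qquad \tau=2\pi\Psi(\ell_B+4\eta L,\,n_B+4\eta L).
$$

Then $\lambda^2I(\tau/\lambda^2)\ge\ell_B/2$, and $\tau/\lambda^2$ is bounded above and away from zero. On the support of $\nu_+$ over $B$, we have $x^2/s\le2m/(1-\eta)^2\le\lambda^2$.

For such a point $(x,s)$, start a Brownian motion $X$ at $x$. Stop it at the first time $\varsigma\le s$ with $|X_\varsigma|=\lambda\sqrt{s-\varsigma}$. The strong Markov property and the maximal inequality give

$$
\mathcal N(x,s)=\mathbb E\,\mathcal N(X_\varsigma,X_\varsigma^2/\lambda^2),
\qquad
\mathbb P\big(|X_\varsigma-x|>(1-\eta)r\big)\le2e^{-(1-\eta)^2\rho}.
$$

Replace $X_\varsigma$ by $x$ on this exceptional event. Integrate its law against $\nu_+$ over $B$, and normalize the result to have mass $M_B$. By (6) and (F2), we obtain a positive measure $\Sigma$ on $[\eta\delta_0,2\delta_1]$ with $\|P_B-K_\lambda\Sigma\|\preceq p_Be^{-\ell_B/2}$.

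Lemma 11 now gives a positive combination $Q_B=K_\lambda\Sigma'$ of mass $M_B$, with at most

$$
\big(T+\log(2/\eta)+4\big)\,\Psi(\ell_B+4\eta L,n_B+4\eta L)+1 \tag{9}
$$

components. Put $E_B=Q_B-P_B$ and $J_B=[\eta^2\delta_0,4\delta_1]$. Then

$$
E_B(\mathbb R)=0,\qquad \|E_B\|\preceq p_Be^{-\ell_B/2}, \tag{10}
$$

$$
\int_{J_B^c}\big(\delta_B^2+(y-x_B)^2\big)(Q_B+|P_B|)(dy)\preceq\delta_B^2p_Be^{-n_B}\le e^{-L}. \tag{11}
$$

For $P_B$, inequality (11) follows from the last bound in (6). For $Q_B$, it holds because every mean is at least $(1-\eta)\lambda$ standard deviations from $J_B^c$.

For the central block, use the same construction with origin $a$, $\lambda^2=KL$ and $\tau=\lambda^2I^{-1}(1/4)$. The measure $\Sigma$ is supported in a compact subinterval of $(a,b)$ that does not depend on $K$ or $L$. Let $J_B$ be a slightly larger compact subinterval. For a sufficiently large constant $K$, the sweeping step applies and (10)–(11) hold. This block uses $O(L)$ components.

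Finally, for $B=(a,a_L)$ and $B=(b_L,b)$, take $x_B=a_L$ and $x_B=b_L$ respectively. Let $Q_B$ be a point mass of size $M_B$ at $x_B$, and let $J_B=\{x_B\}$. Here $\ell_B=0$, and Assumption 2(a) gives

$$
\int_B(\delta_B^2+\delta^2)f\,dx\le Cp_B\delta_B^2=Ce^{-L}. \tag{12}
$$

Thus (10) holds for these two intervals, and the left side of (11) is $O(e^{-L})$.

Set $Q=\sum_BQ_B$. This is a probability measure, and $Q-P=\sum_BE_B$. By (9) and (F2)–(F3), if $T$ is large enough, its number of components is at most

$$
\Big(1+\frac{\log(2/\eta)+4}{T}\Big)\mathcal C((1+5\eta)L)+O(L)\le\mathcal C((1+6\eta)L).
$$

**The transport cost.** We use the following inequality of Peyre (2018), valid for probability measures $\mu$ and $\mu'$:

$$
W_2(\mu,\mu')\le2\sup\Big\{\int g\,d(\mu-\mu'):\int(g')^2\,d\mu\le1\Big\}.
$$

Apply it to the images of $P$ and $Q$ under the nearest-point projection onto $A$. Integration by parts and the triangle inequality give

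$$
W_2^2(P,Q)\le12\int_A\frac{(F_Q-F_P)^2}{f}\,dy+3\int\operatorname{dist}(y,A)^2\,(P+Q)(dy). \tag{13}
$$

For the first integral, let $G_B(y)=E_B(-\infty,y]$. By (10), (F2) and (8),

$$
\int_{J_B}G_B^2/f\,dy\preceq p_B\delta_B^2e^{-\ell_B}=e^{-L}.
$$

Outside $J_B$, the zero total mass of $E_B$ and (11) give

$$
|G_B(y)|\preceq\frac{e^{-L}}{\delta_B^2+(y-x_B)^2}\le\frac{2e^{-L}}{\delta(y)^2}.
$$

Since $f\ge e^{-L}\delta^{-3}$ on $A$, (F1) yields $\int_{A\setminus J_B}G_B^2/f\,dy\preceq e^{-L}$. Minkowski's inequality over the $O(L)$ blocks shows that the first integral in (13) is $\preceq e^{-L}$.

In the second integral, the contribution of $P$ is $O(e^{-L})$ by (12). It remains to bound $\int\operatorname{dist}(y,A)^2\,d|E_B|$ for each $B$. The part outside $J_B$ is $\preceq e^{-L}$ by (11). The part inside vanishes if $J_B\subset A$. Otherwise $\ell_B=o(L)$ by (F2), and this part is at most $C\delta_B^2\|E_B\|\preceq e^{-L}$. Hence $W_2^2(P,Q)\preceq e^{-L}$.

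If $\omega=1$, the two point masses contribute nothing above $b$. For every other block, $(y-b)_+\le(y-x_B)^2/(b-x_B)$, so (11) gives

$$
\int(y-b)_+\,Q_B(dy)\preceq\frac{\delta_B^2p_Be^{-n_B}}{b-x_B}=\frac{e^{-L}}{b-a}.
$$

Summing over the blocks gives $\mathcal E_\omega(Q)\preceq e^{-L}$. ∎

### B.5 Proof of Theorem 5

**The concave distortions.** For $w_3$, the law $P$ has two atoms, so the claim follows from Proposition 1.

For $w_2$, we have $w_2'(z)=\exp(-\sigma\Phi^{-1}(z)-\sigma^2/2)$. Thus $P$ is lognormal and satisfies Assumptions 1–2, with $\psi(e^u)=(u-u_0)^2/(2\sigma^2)+c_0$ for constants $u_0$ and $c_0$. By (2),

$$
\mathcal C_0(L)\sim\tfrac{4\sqrt2}{3}\,\kappa\sigma L^{3/2}.
$$

Now apply Corollary 4 and Proposition 1.

**The extremal laws for $w_1$ and $w_4$.** The function $w_1$ is convex on $[0,1/2]$, satisfies $w_1''<0$ on $(1/2,1]$, and has $w_1'(1)<1$. Its majorant is linear up to a tangency point $z_0\approx0.676$, with slope $b'\in(1,1.27)$, and equals $w_1$ afterwards.

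It follows that $w_4(z)\le(0.8\cdot1.27+4/15)z\le1.283z$ on $[0,0.7]$. Also, $w_4(0.7+)/0.7\approx1.298$ and $w_4'(0.7+)\approx0.851$. The majorant of $w_4$ is therefore linear up to $z_0=0.7$, with slope $b'\approx1.298$, and equals $w_4$ afterwards.

In both cases, $P$ has an atom of mass $z_0$ at $b'$. Its normalized remainder $P_c$ has a density that is positive and analytic on $[a,b]=[w'(1),w'(z_0+)]$. We have $b'=b$ for $w_1$ and $b'>b$ for $w_4$.

At each end, $\ell=L-3u+O(1)$ with $u=\log(1/\delta)$. If $\omega=1$, then $n=L-2u+O(1)$ at the end $b$. Hence

$$
\mathcal C_0(L)\sim\frac\kappa3L^2,\qquad \mathcal C_1(L)\sim\Big(\frac\kappa6+\kappa_1\Big)L^2. \tag{14}
$$

These equivalents are the same for $P$ and $P_c$. Corollary 4 and Proposition 1 now give the claims about $\mathcal W_d$.

**Upper bounds on $\Delta_d$.** Given $Q_c\in\mathcal G_{d-1}$, let $Q=z_0\,\mathcal N(b',s)+(1-z_0)Q_c$. Since $Q_c(b',\infty)>0$, for small $s$ we have $\bar F_Q>z_0$ on $(-\infty,b'-s^{1/4}]$. The integrand of $R(Q)$ vanishes there. Also, $w_*(z)-w(z)\le b'z$ for all $z$. Letting $s\to0$ gives

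$$
e_d\le W_2^2(P_c,Q_c)+2b'\int(y-b')_+\,Q_c(dy).
$$

For $w_1$, the right side is at most a constant times the cost $\mathcal E_1$ of $Q_c$ for the target $P_c$. For $w_4$, the inequality $(y-b')_+\le(y-b)_+^2/(b'-b)$ bounds it by $CW_2^2(P_c,Q_c)$. Corollary 4, (14) and Proposition 1 give the stated upper bounds.

**Lower bounds on $\Delta_d$.** For $w_4$, it suffices to use $R\ge0$ and Corollary 4 with $\omega=0$.

For $w_1$, take $Q\in\mathcal G_d$ and put $y_0=\inf\{y\ge b:\bar F_Q(y)\le1/2\}$. Since $P(b,\infty)=0$, we have $(y_0-b)^2\le2W_2^2(P,Q)$. Convexity gives $w_1(z)\le z$ on $[0,1/2]$, so

$$
R(Q)\ge(b-1)\int(y-y_0)_+\,Q(dy).
$$

The translate $Q'$ of $Q$ by $b-y_0$ therefore lies in $\mathcal G_d$ and satisfies

$$
\mathcal E_1(Q')\le C\big(W_2^2(P,Q)+2R(Q)\big).
$$

Corollary 4 with $\omega=1$, together with (14) and Proposition 1, completes the proof. ∎
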